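# Convergence of adaptive graph-based regularization for singular data distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothness functional of a degree-normalized neighborhood graph converges to a weighted Dirichlet integral when the data have a smooth density on a manifold. We prove convergence for distributions which in general have neither a density nor a manifold: symmetric multiplicative cascades on cubes, Sierpiński carpets and Menger sponges, in any dimension and with weights that may change from scale to scale. For every normalization exponent the rescaled functional Γ-converges almost surely, and the eigenvalues and eigenvectors of the graph Laplacian converge. We determine exactly when the classical scaling $h^{-2}$ is correct. In all other cases the limit is an energy of fractal type, even if the data fill a cube. Along the way we prove a Poincaré inequality and a uniqueness theorem for energies on weighted carpets, without using a Harnack inequality.

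## 1 Introduction

A neighborhood graph can be built from any sample, whether or not a smooth structure lies behind it. Hein [14] analyzed the smoothness functional of such a graph when the weights are divided by a power $\lambda$ of the degrees, as in [8]. For data with a smooth density $p$ on a submanifold he proved convergence to a multiple of $\int\|\nabla f\|^2p^{2-2\lambda}dV$. The regularizer thus adapts to the geometry and to the density without being given either. The goal of this paper is to find out what it adapts to when there is no density and no manifold.

On manifolds, Hein's result has since been complemented by variational and spectral convergence [13, 12]. Bungert and Slepčev [5] treat unions of manifolds. In all these results the bandwidth $h$ enters through the factor $h^{-2}$, and the limit is the integral of a squared gradient. For general measures one can compare the graph with its population version at a given bandwidth [6, 11], but this leaves the limit $h\to0$ open. For that limit the general theory [18, 1] provides only subsequences, and the limit may depend on the subsequence; see the discussion in [5]. On Sierpiński carpets with their *uniform* measure a canonical energy was constructed in [3, 19] and shown to be unique in [4]; see also [7]. That theory rests on an elliptic Harnack inequality and does not cover the unequal weights which the degrees produce.

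We prove convergence of the whole sequence of random graph functionals, for all $\lambda\in\mathbb R$ and a nonparametric class of singular distributions. First we construct the limit energy and characterize it uniquely. Second we identify the correct scaling. Third we show that the choice of $\lambda$ can decide whether learning from finitely many labels is well posed. The method needs the cascade to have the symmetries of the cube, and it gives no rate of convergence.

## 2 Regularization with the graph Laplacian and its limit for singular data

We first recall the functional. Then we sketch the main result and discuss its meaning for learning.

### 2.1 The graph Laplacian and its smoothness functional

Let $X_1,\dots,X_n\in\mathbb R^d$ be an i.i.d. sample from $P$, and let $\eta$ be a compactly supported kernel. Put $\omega_{ii}=0$ and, for $i\ne j$,

$$\omega_{ij}=\frac{\eta(|X_i-X_j|/h)}{(d_{h,n}(X_i)\,d_{h,n}(X_j))^\lambda},\qquad d_{h,n}(X_i)=\frac1n\sum_{j\ne i}\eta(|X_i-X_j|/h).$$

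Let $m_n$ be the probability measure on the sample with $m_n(X_i)\propto\sum_j\omega_{ij}$. The normalized graph Laplacian is $\Delta_nf(X_i)=f(X_i)-\sum_j\omega_{ij}f(X_j)/\sum_j\omega_{ij}$. Its smoothness functional is

$$S_{\lambda,h,n}(f)=\langle f,\Delta_nf\rangle_{L^2(m_n)}=\frac{\sum_{i,j}\omega_{ij}(f(X_i)-f(X_j))^2}{2\sum_{i,j}\omega_{ij}}.$$

This is the functional of [14] up to a factor independent of $f$. We have left out all powers of $h$, since finding the right scale is part of the problem. Throughout, $\gamma=2-2\lambda$.

### 2.2 The limit regularizer

Here is a typical example of our distributions. Divide the unit square into nine squares. Give one mass to each corner square, another to each edge square and a third to the center. Repeat this inside every square, possibly with three new numbers at each level. The resulting measure $P_0$ has full support and is typically singular. If the center always gets mass zero, $P_0$ lives on the Sierpiński carpet. Raising the masses to the power $\gamma$ and renormalizing gives a second measure $\mu$ with the same support.

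**Sketch of main result.** *Let $P=pP_0$ with $p$ continuous and positive. There are an energy $\int d\Gamma_f$, determined by $\mu$, and a deterministic scale $T(h)$ with the following property. If $h\to0$ and every ball of radius $h$ centered on the support has mass $\gg\log n/n$, then almost surely*

$$T(h)\,S_{\lambda,h,n}\ \longrightarrow\ S_\gamma,\qquad S_\gamma(f)=\frac{\int p^\gamma\,d\Gamma_f}{\int p^\gamma\,d\mu},$$

*in the sense of Γ-convergence, and the spectrum of $T(h)\Delta_n$ converges.*

The precise statement is Theorem 5. The formula has the same shape as in [14], with $d\Gamma_f$ in place of $\|\nabla f\|^2dV$. The role of $\lambda$ is larger, however, because $\Gamma_f$ itself depends on it.

The classical scale $T(h)\asymp h^{-2}$ occurs in two cases only: $P$ has a Lebesgue density, or $\lambda=1$ and $P$ fills the cube. Otherwise $h^2T(h)\to\infty$. Then every fixed eigenvalue of $h^{-2}\Delta_n$ tends to zero, and every $C^1$ function with nonzero gradient somewhere on the support has infinite limit energy. An analysis over balls of smooth functions therefore cannot detect the limit.

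For $\lambda=1$ the limit depends only on the support. So this normalization removes even a singular sampling measure. On the cube it recovers the Neumann Laplacian, and on a carpet the Laplacian of [3].

In [14] the choice $\gamma>0$ is proposed for learning from few labels. For smooth densities in dimension at least two, such problems degenerate and their solutions become constant [25]. Corollary 1 shows that singular data behave differently. For every non-uniform self-similar cascade in our class with full support in the square, the problem has a nondegenerate limit if $0<\gamma\le1$ and degenerates if $-1\le\gamma<0$.

## 3 Energies on weighted carpets

This section contains the deterministic theory.

### 3.1 Technicalities on cascades

Fix integers $d\ge2$ and $L\ge3$ and a set $I\subset\{0,\dots,L-1\}^d$. Put $F_i(x)=(x+i)/L$. A word $w=i_1\dots i_k\in I^k$ is a *cell* of level $k$. Its cube is $Q_w=F_w([0,1]^d)$, where $F_w=F_{i_1}\circ\dots\circ F_{i_k}$. Two cells of the same level *touch* if their cubes intersect. They are *adjacent* if the cubes share a $(d-1)$-dimensional face. Connectedness refers to adjacency, and a *symmetry* is an isometry of $[0,1]^d$.

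**Definition 1 (Carpet).** *The set $K=\bigcap_k\bigcup_{w\in I^k}Q_w$ is a carpet if*

- *$I$ is connected and invariant under all symmetries,*
- *$(t,0,\dots,0)\in I$ for $0\le t<L$,*
- *for every point $z$, the cells of level one whose cubes contain $z$ form a connected or empty set.*

These are the generalized Sierpiński carpets of [4], together with the full cube.

**Definition 2 (Cascade).** *A weight sequence $(c^1,c^2,\dots)$ consists of probability vectors on $I$ which are invariant under all symmetries and have all entries at least some $c_*>0$. Its cascade $\mu$ is the law of $\sum_kL^{-k}i_k$, where the digits $i_k\sim c^k$ are independent. We write $c_w=c^1_{i_1}\cdots c^k_{i_k}$.*

The *$k$-th shift* is the weight sequence $(c^{k+1},c^{k+2},\dots)$. For $w\in I^k$ put $f^w=f\circ F_w$. Every norm or energy applied to $f^w$ is understood to be that of the $k$-th shift.

Here and in the appendix, the constants in $\lesssim$ and $\asymp$ depend only on $d$, $L$ and $c_*$. They are therefore the same for all shifts. Further dependence is shown by a subscript. We write $\|\cdot\|$ for the norm of $L^2(\mu)$.

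**Lemma 1.**

1. *The hyperplanes $\{x_i=t\}$ and $\{x_i=x_j\}$, $i\neq j$, are $\mu$-null. In particular $\mu(Q_w)=c_w$.*
2. *$I^k$ is connected, and adjacent cells satisfy $c_w\asymp c_{w'}$.*
3. *Cells of level $k$ at distance at most $RL^{-k}$ are joined by a path of length at most $C_R$.*

**Proof:** The first coordinate of a digit takes a prescribed value with probability at most $1-c_*$. The same bound holds for the event that it equals the second coordinate. This gives 1.

Let $w,w'$ be adjacent and let the subcell $wv$ meet their common face. Such $v$ exist because $I$ contains the corners. The mirror image $w'\bar v$ is a cell adjacent to $wv$, and $v$ and $\bar v$ have the same weight. Every adjacent pair arises in this way from two adjacent children of one cell. This gives 2.

The same reflection shows, by induction on the level, that the cells containing a given point are connected. Cells at distance at most $RL^{-k}$ have equal or touching ancestors a bounded number of levels up, and 3 follows. □

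### 3.2 Poincaré inequality and uniqueness

We identify functions on $I^N$ with functions on $K$ that are constant on the cubes of level $N$. Let $M_N$ be the orthogonal projection of $L^2(\mu)$ onto these functions. An *edge* $e=\{v,v'\}$ is a pair of adjacent cells. Put $c_e=\min(c_v,c_{v'})$, $|\nabla_ef|=|f(v)-f(v')|$ and

$$G_N(f)=\sum_ec_e|\nabla_ef|^2 .$$

The first coordinate sorts $I^N$ into $L^N$ *layers*. Let $\tau_0=1$, and for $N\ge1$ let

$$1/\tau_N=\min\{G_N(u): u=0\text{ on the first layer},\ u=1\text{ on the last layer}\}.$$

Thus $\tau_N$ is the effective resistance between opposite faces. We write $\tau_{k,N}$ for the number $\tau_{N-k}$ of the $k$-th shift. Put $\mathcal G_N=\tau_NG_N$, and let $\mathcal G_N(f;B)$ be the part of this sum coming from edges whose two cubes lie in $B$. Finally let $V(f;B)=\min_t\int_B|f-t|^2d\mu$.

**Theorem 1 (Poincaré inequality).** *Let $0\le k\le N$, and let $b_N$ be the total weight of the first layer of $I^N$. Then*

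$$\tau_N\asymp\tau_k\,\tau_{k,N},\qquad \tau_N\gtrsim\max\{L^{2N},\,2^N/b_N\}.\tag{1}$$

*If $w,w'\in I^k$ are equal or adjacent and $B=Q_w\cup Q_{w'}$, then for all $f:I^N\to\mathbb R$,*

$$\tau_k\,V(f;B)\lesssim\mathcal G_N(f;B).\tag{2}$$

Summing (2) gives

$$\mathcal G_k(M_kf)+\tau_k\|f-M_kf\|^2\lesssim\mathcal G_N(f).\tag{3}$$

Following [19], define

$$[f]^2=\sup_N\mathcal G_N(M_Nf),\qquad \mathcal F=\{f\in L^2(\mu):[f]<\infty\}.$$

By (3), a sequence $f_N:I^N\to\mathbb R$ with $\|f_N\|$ and $\mathcal G_N(f_N)$ bounded is precompact in $L^2(\mu)$. Moreover, along any sequence of levels tending to infinity,

$$f_N\to f\ \text{ in }L^2(\mu)\quad\Longrightarrow\quad[f]^2\lesssim\liminf\mathcal G_N(f_N).\tag{4}$$

Applying (4) in each cell gives

$$\tau_k\sum_{w\in I^k}c_w[f^w]^2\lesssim[f]^2.\tag{5}$$

The space $\mathcal F$ is complete under $\|f\|+[f]$ and compactly embedded in $L^2(\mu)$. Proposition 1 will show that $[\cdot]^2$ is comparable to a quadratic form, so $\mathcal F$ is a Hilbert space. A sequence that is bounded in $\mathcal F$ and converges in $L^2(\mu)$ therefore converges weakly in $\mathcal F$. By (4) this applies to the truncations of any $f\in\mathcal F$. Hence the bounded functions are dense in $\mathcal F$.

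For $a:I^k\to\mathbb R$ let $\ell_w(a)$ be the largest value of $|a(w')-a(w)|$ over the cells $w'$ touching $w$. Lemma 1 gives $\sum_wc_w\ell_w(a)^2\lesssim G_k(a)$. Let $\mathcal U$ be the set of functions in $\mathcal F$ which equal $0$ near the face $\{x_1=0\}$ and $1$ near the face $\{x_1=1\}$.

**Lemma 2 (Interpolation and cutoffs).** *Let $k\ge1$.*

1. *For $a:I^k\to\mathbb R$ there is $\mathcal Ia\in\mathcal F$ with $[\mathcal Ia]^2\lesssim\mathcal G_k(a)$ and $\|\mathcal Ia\|_\infty\le\|a\|_\infty$. On $Q_w$ it satisfies $|\mathcal Ia-a(w)|\le\ell_w(a)$, and it vanishes there if $a(w)=0$. In particular $\mathcal F$ is dense in $L^2(\mu)$.*
2. *Let $\Phi:[0,1]^d\to[0,1]$ be $L^k$-Lipschitz, and let $B$ be the union of the cubes of level $k$ on which $\Phi$ is not constant. For $N>k$ there is a function $\chi$ on $I^N$, with values in $\Phi(Q_w)$ inside each $w\in I^k$, such that for all $g:I^N\to\mathbb R$,*
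$$\tau_N\sum_ec_e\bar g_e^{\,2}|\nabla_e\chi|^2\lesssim\mathcal G_N(g;B)+C_k\|g\|_\infty\inf_{l\ge0}\big(L^{-l}\mathcal G_N(g)^{1/2}+c_*^{-l}\|g\|\big).$$
*Here $\bar g_e$ is the larger of the two values of $|g|$ on $e$.*
3. *There is a bounded $\chi\in\mathcal U$ such that $[\chi g]^2\lesssim[g]^2+\|g\|_\infty([g]+\|g\|)$ for all bounded $g\in\mathcal F$.*

Let $Z_k$ be the union of the grid hyperplanes $\{x_i=t\}$ with $t\in L^{-k}\mathbb Z$.

**Lemma 3 (Faces carry no energy).** *For $f\in\mathcal F$ and $k\ge0$,*

$$\lim_{r\to0}\limsup_{N\to\infty}\mathcal G_N\big(M_Nf;\{\operatorname{dist}(\cdot,Z_k)\le r\}\big)=0.$$

The next definition describes an energy together with the energies that it induces on the cells of each level.

**Definition 3 (Tower).** *A tower is a sequence $(\mathcal E_k)_{k\ge0}$, where $\mathcal E_k$ is a quadratic form on the space $\mathcal F$ of the $k$-th shift which is invariant under all symmetries. We require, for some $A<\infty$ and all $k$ and $f$,*

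$$\mathcal E_k(f)=\sum_{i\in I}c_i^{k+1}\mathcal E_{k+1}(f^i),\qquad A^{-1}\tau_k[f]^2\le\mathcal E_k(f)\le A\tau_k[f]^2.\tag{6}$$

**Theorem 2 (Uniqueness).** *Any two towers for the same weight sequence are proportional.*

Theorems 1 and 2 and Lemmas 2 and 3 are proved in the appendix. For equal weights, the multiplicativity in (1) and its proof by reflecting potentials and flows are due to [2, 23]. In that case (2) follows from the Harnack inequality of [3]; see also [19, 24] for the planar carpet. The counterpart of Lemma 3 is in [15]. The subtraction argument that ends the proof of Theorem 2 is taken from [4], whose theorem needs equal weights but no a priori comparability. The new ingredients are a bootstrap for (2) based on randomly stopped paths, and a purely linear proof that all towers are comparable with universal constants.

Theorem 4 will show that a tower exists. We normalize it by $\inf_{\mathcal U}\mathcal E_0=1$ and define the energy measure of $f\in\mathcal F$ by

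$$\int\varphi\,d\Gamma_f=\lim_{k\to\infty}\sum_{w\in I^k}\varphi(x_w)\,c_w\,\mathcal E_k(f^w),\qquad\varphi\in C(K),\quad x_w=F_w(0).$$

The limit exists by (6) and the uniform continuity of $\varphi$.

If $\mu$ is Lebesgue measure, then $\mathcal F=H^1$ and the forms $L^{2k}\int|\nabla f|^2dx$ are a tower. Hence $d\Gamma_f=|\nabla f|^2dx$. On a proper carpet with equal weights, the standard Dirichlet form is invariant under the symmetries, self-similar and comparable to $[\cdot]^2$, see [4, 15, 16]. It is therefore a multiple of $\mathcal E_0$. This identification is not used in any proof below.

**Theorem 3 (Scaling).** *If $\mu$ is absolutely continuous with respect to Lebesgue measure, then $\tau_NL^{-2N}$ is bounded. Otherwise it tends to infinity. If $c^k$ does not depend on $k$, then $\tau_N\asymp L^{\beta N}$ for some $\beta\ge2$, and $\beta=2$ only if $\mu$ is Lebesgue measure.*

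For proper carpets with equal weights, $\beta>2$ was shown in [17].

**Proof:** By (1) we have $\tau_NL^{-2N}\gtrsim\tau_kL^{-2k}$ for $N\ge k$. So this sequence is either bounded or tends to infinity.

Let $f\in C^1(\mathbb R^d)$. Adjacent cubes carry proportional translates of the same measure. Hence $|\nabla_eM_Nf|=L^{-N}(|\partial_if|+o(1))$ on edges in direction $i$. Every cell of level $N-1$ contains edges in all directions, so

$$G_N(M_Nf)\asymp L^{-2N}\Big(\int|\nabla f|^2d\mu+o(1)\Big).$$

If $\tau_NL^{-2N}$ is bounded, then by (4) $[f]^2$ is comparable to $\int|\nabla f|^2d\mu$. As $\mathcal F$ is complete, the gradient on $C_c^\infty(\mathbb R^d)$ is then closable in $L^2(\mu)$. A finite measure with this property is absolutely continuous, by [21, Theorems 2.16 and 3.6], which rest on [10].

Conversely let $\mu$ be absolutely continuous. Then $K=[0,1]^d$, and Kakutani's theorem on product measures gives $\sum_k|c^k-\mathbf u|^2<\infty$, where $\mathbf u$ is the uniform vector. On the full cube, Thomson's principle for the uniform flow in direction $x_1$ yields

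$$\tau_N\lesssim L^{2N}\prod_{k\le N}\Big(L^{-2d}\sum_i1/c_i^k\Big).\tag{7}$$

Each factor is $1+O(|c^k-\mathbf u|^2)$, so the product is bounded.

The last claim follows from (1), Fekete's lemma and what we have just shown. □

## 4 Convergence of the smoothness functional induced by the graph Laplacian

### 4.1 Assumptions

**Assumption 1.**

- *$K$ is a carpet, and $P_0$ is the cascade of a weight sequence $(q^k)$.*
- *The sample is i.i.d. from $P=pP_0$, where $p$ is continuous and positive on $K$.*
- *The kernel $\eta:[0,\infty)\to[0,\infty)$ is continuous, vanishes on $[R,\infty)$, and satisfies $\eta(0)>0$.*

Fix $\lambda\in\mathbb R$. We apply Section 3 to the weight sequence

$$c_i^k=\frac{(q_i^k)^\gamma}{\sum_{j\in I}(q_j^k)^\gamma},$$

and we put $\psi=p^\gamma/\int p^\gamma d\mu$. Constants may now also depend on $\eta$, $\lambda$, $p$ and $\inf q_i^k$.

Choose $r_0\le1$ such that $\eta\ge\eta(0)/2$ on $[0,r_0]$. Let $N=N(h)$ be the smallest integer with $2\sqrt dL^{-N}\le r_0h$. Then $N(L^kh)=N(h)-k$.

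The following definition covers both the graph and its population version.

**Definition 4 (Admissible sequence).** *Let $A_n=a_n\,m_n\otimes m_n$ be symmetric probability measures on $K\times K$ with marginals $m_n$ that do not charge the boundaries of cubes. They are admissible at levels $N=N_n\to\infty$ if there is $C$ such that, for all $v\in I^N$ and $x\in Q_v$,*

- *$c_v/C\le m_n(Q_v)\le Cc_v$,*
- *$a_n(x,y)\le C/c_v$, and $a_n(x,y)=0$ for $|x-y|>CL^{-N}$,*
- *$a_n(x,y)\ge1/(Cc_v)$ if $y\ne x$ lies in $Q_v$ or in an adjacent cube.*

*Their energies are $E_n(f)=\frac{\tau_N}2\iint(f(x)-f(y))^2dA_n$.*

As in [20], we say that $f_n\in L^2(m_n)$ *converges* to $f\in L^2(\mu)$ if $\limsup_n\|f_n-\varphi\|_{L^2(m_n)}$ tends to zero as continuous functions $\varphi$ tend to $f$ in $L^2(\mu)$. Since $m_n(Q_v)\asymp c_v$, this is equivalent to $\|f_n-M_Nf\|_{L^2(m_n)}\to0$.

We say that $E_n$ *Γ-converges* to $E$ if two conditions hold. First, $f_n\to f$ implies $E(f)\le\liminf E_n(f_n)$. Second, every $f$ has a *recovery sequence*, that is, $f_n\to f$ with $E_n(f_n)\to E(f)$.

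### 4.2 Results and proofs

For $f\in L^2(m_n)$ let $\hat f:I^N\to\mathbb R$ consist of its $m_n$-averages over the cubes. Put

$$D_n(f;B)=\mathcal G_N(\hat f;B)+\tau_N\int_B|f-\hat f|^2dm_n .$$

The average of $(f(x)-f(y))^2$ over a product of two cubes is the squared difference of the two means plus the two variances. With Lemma 1 this gives

$$E_n(f)\asymp D_n(f;\mathbb R^d).\tag{8}$$

The upper bound is local. The pairs with a point in $B$ contribute $\lesssim D_n(f;B')$, where $B'$ is an $O(L^{-N})$-neighborhood of $B$. This bound does not use the third condition of Definition 4.

**Proposition 1.** *Let $A_n$ be admissible.*

1. *A sequence $f_n$ with bounded norms and bounded energies has a convergent subsequence.*
2. *A subsequence of $E_n$ Γ-converges. The limit $E$ is a closed Markovian quadratic form with $E\asymp[\cdot]^2$.*
3. *If $E_n$ Γ-converges to $E$ and $m_n\to\psi\mu$ weakly, then each min-max value of $E_n$ converges to the corresponding eigenvalue of $E$ in $L^2(\psi\mu)$. Normalized eigenvectors converge along subsequences to eigenfunctions.*

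**Proof:** Bounded energy forces $\|f_n-\hat f_n\|_{L^2(m_n)}\to0$. So 1 follows from (8) and (3).

For 2, consider the quadratic forms $g\mapsto\inf\{E_n(f):\hat f=g\}$ on $L^2(\mu)$, with $\inf\emptyset=\infty$. A subsequence Γ-converges to a lower semicontinuous quadratic form $E$ [9, Theorems 8.5 and 11.10]. By the first sentence of this proof, $E$ is also the Γ-limit of $E_n$. The bound $E\gtrsim[\cdot]^2$ follows from (4), and the reverse bound from the choice $f_n=M_Nf$. Composition with a $1$-Lipschitz function preserves convergence and does not increase $E_n$. Hence $E$ is Markovian.

In 3, inner products pass to the limit. By the parallelogram law, linear combinations of recovery sequences are recovery sequences. Applying this to the first eigenfunctions of $E$ bounds the upper limit of the min-max values. By 1, orthonormal bases of nearly optimal subspaces converge along subsequences to orthonormal systems, which bounds the lower limit. Limits of orthonormal eigenvectors are orthonormal and have energies at most the corresponding eigenvalues. By induction they are eigenfunctions. □

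Next we show that recovery sequences can be prescribed near the grid. The proof combines De Giorgi's slicing argument (see [9]) with the cutoffs of Lemma 2.

**Proposition 2.** *Let admissible energies $E_n$ Γ-converge to $E$. Let $f\in\mathcal F$ be bounded, $k\ge0$ and $\epsilon>0$. Then there are $f_n\to f$ such that $f_n=M_Nf$ on a fixed neighborhood of $Z_k$ and $\limsup E_n(f_n)\le E(f)+\epsilon$.*

**Proof:** Take a recovery sequence $f_n^0$, truncated at $\pm\|f\|_\infty$. The functions $g_n=f_n^0-M_Nf$ are uniformly bounded, have bounded energies and converge to zero.

Put $\delta=\operatorname{dist}(\cdot,Z_k)$. For $j>k$ let $\chi_n$ be the function from Lemma 2.2, applied at level $j$ to $\Phi=\min\{1,(L^j\delta-1)_+\}$. It equals $0$ where $\delta<L^{-j}$ and $1$ where $\delta>2L^{-j}$. Set $f_n=M_Nf+\chi_ng_n$. The local upper bound in (8) gives, for large $n$,

$$E_n(f_n)\le E_n(f_n^0)+C\,\mathcal G_N(M_Nf;\{\delta\le3L^{-j}\})+C\,D_n(\chi_ng_n;\{\delta\le3L^{-j}\}).$$

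Let $B_j=\{\frac12L^{-j}\le\delta\le3L^{-j}\}$. Since $\chi_n$ is constant on cubes of level $N$, the averages of $\chi_ng_n$ are $\chi_n\hat g_n$. We use $|\nabla_e(\chi g)|\le|\nabla_eg|+\bar g_e|\nabla_e\chi|$ and Lemma 2.2 with $g=\hat g_n$. The infimum in that lemma tends to zero. So the last term above is at most $CD_n(g_n;B_j)+o(1)$.

No point lies in more than two of the sets $B_j$. Given $j_0$, we can therefore choose for each $n$ an index $j\in[j_0,2j_0]$ with $D_n(g_n;B_j)\le C_f/j_0$. By Lemma 3 the total excess is below $\epsilon$ when $j_0$ is large. □

We turn to the population functional. Put $d_h(x)=\int\eta(|x-y|/h)P(dy)$. Let $A_h$ be the probability measure proportional to

$$\frac{\eta(|x-y|/h)}{(d_h(x)d_h(y))^\lambda}\,P(dx)P(dy).\tag{9}$$

Let $m_h$ be its marginal, and let $S_{\lambda,h}(f)=\frac12\iint(f(x)-f(y))^2dA_h$.

**Theorem 4.** *A tower exists. There is a function $T(h)\asymp\tau_{N(h)}$, independent of $p$, such that as $h\to0$ we have $m_h\to\psi\mu$ weakly, and $T(h)S_{\lambda,h}$ Γ-converges to*

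$$S_\gamma(f)=\int\psi\,d\Gamma_f\quad(f\in\mathcal F),\qquad S_\gamma(f)=\infty\quad(f\notin\mathcal F).$$

**Proof:** *Admissibility.* Let $x\in Q_v$ with $v\in I^{N(h)}$. Lemma 1, applied to $(q^k)$, gives $d_h(x)\asymp q_v$. The ratio $q_v^\gamma/c_v$ does not depend on $v$. It follows that $dm_h/dP_0\asymp c_v/q_v$ on $Q_v$, and that $A_h$ is admissible along any sequence $h\to0$.

Let $A_h^{(k)}$ be the same object for the $k$-th shift of $(q^k)$, with $p\equiv1$ and bandwidth $L^kh$. It is admissible at level $N-k$, with constants independent of $k$.

*Comparison of the measures.* Call a pair $(x,y)$ *interior* if both points are farther than $Rh$ from $Z_k$. An interior pair with positive weight lies in one cube $Q_w$ of level $k$, and its two degrees involve only that cube. Multiplying $P$ by a constant $t$ multiplies (9) by $t^\gamma$. Hence on the interior pairs

$$A_h=e^{\pm(\epsilon_k+o(1))}\sum_{w\in I^k}\psi(x_w)\,c_w\,(F_w\times F_w)_*A_h^{(k)}.\tag{10}$$

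Here $e^{\pm\epsilon}$ denotes a factor between $e^{-\epsilon}$ and $e^\epsilon$. The number $\epsilon_k$ is a constant times the largest oscillation of $\log p$ on a cube of level $k$. To check the normalization, note that $\mu(Z_k)=0$, so both sides give mass $o(1)$ to the other pairs. From (10) we get $m_h\to\psi\mu$.

*Comparison of the limits.* Take any sequence $h\to0$. By Proposition 1, (1) and a diagonal argument, there is a subsequence along which $\tau_NS_{\lambda,h}$ Γ-converges to some $E$, and

$$f\mapsto\frac{\tau_N}2\iint(f(x)-f(y))^2dA_h^{(k)}$$

Γ-converges to some $\mathcal E'_k$ for every $k$. These forms satisfy $\mathcal E'_k\asymp\tau_k[\cdot]^2$ and are invariant under the symmetries. We claim that

$$E(f)=e^{\pm\epsilon_k}\sum_{w\in I^k}\psi(x_w)\,c_w\,\mathcal E'_k(f^w),\qquad f\in\mathcal F.\tag{11}$$

By density and (5) we may assume that $f$ is bounded. The marginals of the two measures in (10) are comparable everywhere. So $f_h\to f$ if and only if $f_h^w\to f^w$ for all $w$.

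Suppose that $f_h=M_Nf$ on a fixed neighborhood of $Z_k$. By Lemma 3 and the local bound in (8), the pairs that are not interior then contribute $o(1)$ to the energy on either side of (10). Taking $f_h$ from Proposition 2 gives the lower bound for $E(f)$ in (11). For the upper bound, apply Proposition 2 with $Z_0$ to each $f^w$ and paste the resulting functions together.

*Identification.* Apply (11) with $p\equiv1$ and $k=1$ to each shift. This shows that $(\mathcal E'_k)$ is a tower. By Theorem 2 it equals $(t\mathcal E_k)$ for some $t\asymp1$. Letting $k\to\infty$ in (11) gives $E=tS_\gamma$.

Only $t$ can still depend on the subsequence. Let $\sigma$ be the spectral gap of $\mathcal E_0$ in $L^2(\mu)$. Let $\sigma(h)$ be that of $S_{\lambda,h}$ for $p\equiv1$, and put $T(h)=\sigma/\sigma(h)$. Along our subsequence Proposition 1.3 gives $\tau_N\sigma(h)\to t\sigma$, that is, $T(h)/\tau_N\to1/t$. Thus every sequence $h\to0$ has a subsequence along which $T(h)S_{\lambda,h}$ Γ-converges to $S_\gamma$. This proves the theorem. □

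We can now state the main result. Its condition on $h$ is the analogue of the condition $nh^m/\log n\to\infty$ on an $m$-dimensional manifold.

**Theorem 5.** *Let Assumption 1 hold and let $\lambda\in\mathbb R$. Suppose that $h=h(n)\to0$ and*

$$\frac n{\log n}\,\inf_{x\in K}P(B(x,h))\to\infty .$$

*Then the following holds almost surely.*

1. *The measures $m_n$ converge weakly to $\psi\mu$, and $T(h)S_{\lambda,h,n}$ Γ-converges to $S_\gamma$. Sequences with bounded norms and bounded rescaled energies have convergent subsequences.*
2. *For each $j$, the $j$-th eigenvalue of $T(h)\Delta_n$ converges to the $j$-th eigenvalue of $S_\gamma$ in $L^2(\psi\mu)$. Normalized eigenvectors converge along subsequences to eigenfunctions.*

*The product $h^2T(h)$ is bounded above and below if $P$ is absolutely continuous, or if $\lambda=1$ and $K=[0,1]^d$. In all other cases it tends to infinity. If $q^k$ does not depend on $k$, then $T(h)\asymp h^{-\beta}$ with $\beta=\beta(\lambda)$ from Theorem 3.*

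**Proof:** The infimum in the hypothesis is comparable to $\min_{v\in I^N}q_v$. So we can let $l=l(n)\to\infty$ so slowly that $nP(Q_v)/\log n\to\infty$ uniformly over $v\in I^{N+l}$. Eventually there are at most $n$ such cells. By the Chernoff bound and the Borel–Cantelli lemma, almost surely each of them contains $(1+o(1))nP(Q_v)$ sample points, uniformly in $v$. On this event the normalized graph weights are admissible, by the computation in the proof of Theorem 4.

The measure $P$ has no atoms. So we can split each cube of level $N+l$ into sets of equal probability, one set $B_i$ for each of its sample points. Then $P(B_i)=(1+o(1))/n$. The map $\Psi$ sending $B_i$ to $X_i$ moves points by $o(h)$. Since $\eta$ is uniformly continuous, $d_{h,n}(\Psi x)=(1+o(1))d_h(x)$ uniformly in $x$.

Add loops to the graph by defining $\omega_{ii}$ with the same formula as $\omega_{ij}$. This changes $m_n$ and $S_{\lambda,h,n}$ by factors $1+o(1)$. The measure $n^{-2}\sum_{i,j}\omega_{ij}P(dx|B_i)P(dy|B_j)$ has $P\otimes P$-density

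$$\frac{\eta(|x-y|/h)+o(1)\,\mathbb 1\{|x-y|\le(R+1)h\}}{(d_h(x)d_h(y))^\lambda}.$$

After normalization, its marginal is $(1+o(1))m_h$. By (8) its smoothness functional $S'$ satisfies $S'(f)=(1+o(1))S_{\lambda,h}(f)$, uniformly over all $f$.

For a function $f$ on the sample we have $S_{\lambda,h,n}(f)=(1+o(1))S'(f\circ\Psi)$. Conversely, averaging a function on $K$ over the sets $B_i$ does not increase $S'$, by Jensen's inequality. Both operations fix the functions on $I^N$ and are uniformly bounded between $L^2(m_n)$ and $L^2(m_h)$. They therefore preserve convergence. Statements 1 and 2 now follow from Theorem 4 and Proposition 1.

If $K\ne[0,1]^d$, then $K$ is a Lebesgue null set. Let $K=[0,1]^d$. For $\gamma=0$ the measure $\mu$ is Lebesgue measure. For $\gamma\ne0$ the distances $|c^k-\mathbf u|$ and $|q^k-\mathbf u|$ are comparable, so by Kakutani's theorem $\mu$ is absolutely continuous exactly when $P$ is. Theorem 3 gives the claims about $T(h)$. □

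Finally we consider learning from finitely many labels. Let $z_1,\dots,z_r$ be drawn independently from $P$, with labels $y_1,\dots,y_r$ that are not all equal. In the spirit of [26], each label acts on an $h$-neighborhood. Let $\langle f\rangle_j$ be the $m_n$-average of $f$ over $B(z_j,h)$. Fix $\alpha>0$, and let $f_n$ minimize

$$\sum_j(y_j-\langle f\rangle_j)^2+\alpha\,T(h)S_{\lambda,h,n}(f).$$

**Corollary 1.** *In Theorem 5 let $q^k=q$ for all $k$, and put $\xi=\beta\log L+\sum_iq_i\log c_i$. The following holds almost surely.*

1. *If $\xi>0$, then $f(z_j):=\lim_kM_kf(z_j)$ is a bounded functional on $\mathcal F$. The minimizers $f_n$ converge to the unique minimizer of $\sum_j(y_j-f(z_j))^2+\alpha S_\gamma(f)$, which is not constant.*
2. *If $\xi<0$, then the variance of $f_n$ under $m_n$ tends to zero.*

*If $K=[0,1]^2$ and $q$ is not uniform, then $\xi>0$ for $0<\gamma\le1$ and $\xi<0$ for $-1\le\gamma<0$.*

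**Proof:** Let $w_k$ be the cell of level $k$ containing $z_j$. By the law of large numbers, $k^{-1}\log(\tau_kc_{w_k})\to\xi$.

Let $\xi>0$. By (3) and (8), for $1\le k\le N$,

$$|(M_k\hat f-M_{k-1}\hat f)(z_j)|^2\lesssim\frac{E_n(f)}{\tau_kc_{w_k}},\qquad|\langle f\rangle_j-\hat f(z_j)|^2\lesssim\frac{E_n(f)}{\tau_Nc_{w_N}}.$$

The first bound also holds for $f\in\mathcal F$, with $[f]^2$ in place of $E_n(f)$. The denominators grow geometrically. Hence $f(z_j)$ is a bounded functional, and $\langle g_n\rangle_j\to g(z_j)$ whenever $g_n\to g$ with bounded energies.

Comparison with $f=0$ bounds the energies of the minimizers and the numbers $\langle f_n\rangle_j$. By the displayed estimates and (3), their norms are then bounded too. Theorem 5.1 gives convergence to the minimizer of the strictly convex limit problem. By Lemma 2.1 there is a function in $\mathcal F$ equal to $1$ near $z_j$ and $0$ near the other labeled points. Varying in this direction shows that a constant minimizer would have to equal every $y_j$.

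Let $\xi<0$. For small $h$ the function $\sum_jy_j\mathbb 1_{B(z_j,h)}$ has zero loss. Each of its summands has energy $O(\tau_Nc_{w_N})\to0$. So $E_n(f_n)\to0$, and (8) and (3) give 2.

On the square put $\varphi(t)=\log(L^{-2}\sum_iq_i^t)$. This function is strictly convex, with $\varphi(0)=0$ and $\varphi'(1)=\sum_iq_i\log q_i$. Thus $\varphi(t)<t\varphi'(1)$ for $0<t\le1$. We have

$$\xi=(\beta-2)\log L+\gamma\varphi'(1)-\varphi(\gamma),\qquad0\le(\beta-2)\log L\le\varphi(\gamma)+\varphi(-\gamma),$$

where the upper bound is (7). Both signs follow. □

Eigenvectors and ratios of eigenvalues do not involve $T(h)$. Spectral methods therefore reach the limit without any knowledge of the dimension, the cascade or the exponent $\beta$. Whether Theorem 5 holds for cascades without symmetry remains open.

## References

[1] P. Alonso Ruiz and F. Baudoin. Dirichlet forms on metric measure spaces as Mosco limits of Korevaar–Schoen energies. arXiv:2301.08273, 2023.

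[2] M. T. Barlow and R. F. Bass. On the resistance of the Sierpiński carpet. *Proc. Roy. Soc. London A*, 431:345–360, 1990.

[3] M. T. Barlow and R. F. Bass. Brownian motion and harmonic analysis on Sierpinski carpets. *Canad. J. Math.*, 51:673–744, 1999.

[4] M. T. Barlow, R. F. Bass, T. Kumagai, and A. Teplyaev. Uniqueness of Brownian motion on Sierpiński carpets. *J. Eur. Math. Soc.*, 12:655–701, 2010.

[5] L. Bungert and D. Slepčev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.

[6] D. Burago, S. Ivanov, and Y. Kurylev. Spectral stability of metric-measure Laplacians. *Israel J. Math.*, 232:125–158, 2019.

[7] S. Cao and Z.-Q. Chen. Convergence of resistances on generalized Sierpiński carpets. Preprint, 2024.

[8] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 21:5–30, 2006.

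[9] G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, Boston, 1993.

[10] G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.*, 184:1017–1039, 2016.

[11] V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

[12] N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.*, 20:827–887, 2020.

[13] N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.*, 45:239–281, 2018.

[14] M. Hein. Uniform convergence of adaptive graph-based regularization. In *Proc. of the 19th Conf. on Learning Theory (COLT)*. Springer, 2006.

[15] M. Hino. Upper estimate of martingale dimension for self-similar fractals. *Probab. Theory Related Fields*, 156:739–793, 2013.

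[16] M. Hino and T. Kumagai. A trace theorem for Dirichlet forms on fractals. *J. Funct. Anal.*, 238:578–611, 2006.

[17] N. Kajino. An elementary proof that walk dimension is greater than two for Brownian motion on Sierpiński carpets. *Bull. Lond. Math. Soc.*, 55:508–521, 2023.

[18] T. Kumagai and K.-T. Sturm. Construction of diffusion processes on fractals, $d$-sets, and general metric measure spaces. *J. Math. Kyoto Univ.*, 45:307–327, 2005.

[19] S. Kusuoka and X. Y. Zhou. Dirichlet forms on fractals: Poincaré constant and resistance. *Probab. Theory Related Fields*, 93:169–196, 1992.

[20] K. Kuwae and T. Shioya. Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Comm. Anal. Geom.*, 11:599–673, 2003.

[21] D. Lučić, E. Pasqualetto, and T. Rajala. Characterisation of upper gradients on the weighted Euclidean space and applications. arXiv:2007.11904, 2020.

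[22] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[23] I. McGillivray. Resistance in higher-dimensional Sierpiński carpets. *Potential Anal.*, 16:289–303, 2002.

[24] M. Murugan and R. Shimizu. First-order Sobolev spaces, self-similar energies and energy measures on the Sierpiński carpet. *Comm. Pure Appl. Math.*, 2025.

[25] B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. In *Adv. in Neur. Inf. Proc. Syst. (NIPS)*, volume 22, 2009.

[26] D. Slepčev and M. Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. *SIAM J. Math. Anal.*, 51:2085–2120, 2019.

## Appendix: Poincaré inequality and uniqueness on weighted carpets

### Proof of Theorem 1

*Step 1: Lower bounds for $\tau_N$.* Let $B_s$ be the weight of layer $s$ of $I^N$. The total conductance between layers $s$ and $s+1$ is at most $\min(B_s,B_{s+1})$. Testing with functions that are constant on layers gives

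$$\tau_N\ge\frac12\sum_s\frac1{B_s}=\frac12\prod_{k\le N}\sum_{t=0}^{L-1}\frac1{b_t^k},$$

where $b_t^k$ is the $c^k$-weight of the digits with first coordinate $t$. Each factor is at least $L^2$. By symmetry it is also at least $2/b_0^k$. This proves the second part of (1).

*Step 2: Harmonic coordinates.* Let $u_i$ be the minimizer in the definition of the resistance, taken in direction $i$. It has values in $[0,1]$. By uniqueness it is invariant under the symmetries that fix $x_i$, and the reflection $x_i\mapsto1-x_i$ turns it into $1-u_i$. For $1\le k<N$ define

$$U(wv)=F_w(u_1(v),\dots,u_d(v))\in Q_w,\qquad w\in I^k,\ v\in I^{N-k},$$

using the minimizers of the $k$-th shift. If an edge joins different cells of level $k$, then $U$ takes the same value at its two ends. So if $\Phi$ is a function on $\bigcup_wQ_w$ and each $\Phi\circ F_w$ is $\ell_w$-Lipschitz, then

$$G_N(\Phi\circ U)\le\frac d{\tau_{k,N}}\sum_wc_w\ell_w^2.\tag{12}$$

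Let $a:I^k\to\mathbb R$. Give each vertex of a cube of level $k$ the value of $a$ on one of the cells containing it, choosing $0$ whenever possible. Let $\Phi_a$ be the multilinear interpolation of these values. Then $\Phi_a\circ F_w$ has Lipschitz constant $\lesssim\ell_w(a)$ and differs from $a(w)$ by at most $\ell_w(a)$.

If $a$ is the minimizer for $\tau_k$, then $\Phi_a\circ U$ is a competitor for $\tau_N$. Hence $\tau_N\gtrsim\tau_k\tau_{k,N}$.

*Step 3: Averages over faces.* The unit current on $I^N$ is $J_e=\tau_Nc_e|\nabla_eu_1|$. It satisfies $\sum_eJ_e^2/c_e=\tau_N$. Since it is acyclic, it decomposes into paths [22, Chapter 3]. That is, there is a random path $\pi$ from the first to the last layer, along which $u_1$ strictly increases, with $\Pr(e\in\pi)=J_e$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{e\in\pi}|\nabla_ef|\le\mathcal G_N(f)^{1/2}.\tag{13}$$

The starting point of $\pi$ is $v$ with probability $J_e$, where $e$ is the edge from $v$ into the second layer. This law is invariant under the symmetries fixing $x_1$. By symmetry it defines a probability $\theta_\Sigma$ on the cells along each face $\Sigma$ of the unit cube. The end point of $\pi$ has the law belonging to the opposite face, and

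$$\sum_v\theta_\Sigma(v)^2/c_v\le\tau_N.\tag{14}$$

For any two faces we have

$$|\theta_\Sigma f-\theta_{\Sigma'}f|\le2\,\mathcal G_N(f)^{1/2}.\tag{15}$$

For opposite faces this follows from (13). For the faces $\{x_1=0\}$ and $\{x_2=0\}$, let $f^*$ be $f$ with $x_1$ and $x_2$ exchanged. The path $\pi$ must visit a cell whose first two coordinates agree, and there $f-f^*$ vanishes. So (15) follows from (13) applied to $f-f^*$. The remaining cases follow by symmetry.

Let $\theta$ be the mean of the $2d$ measures $\theta_\Sigma$. For $1\le k<N$ and $w\in I^k$ put $\Theta f(w)=\theta f^w$. Let $w,w'$ be adjacent. The two face averages along their common face differ by a $\theta_\Sigma$-average of differences of $f$ across that face. So (14), (15) and the Cauchy–Schwarz inequality give

$$c_w|\Theta f(w)-\Theta f(w')|^2\lesssim\frac{\tau_{k,N}}{\tau_N}\,\mathcal G_N(f;Q_w\cup Q_{w'}).\tag{16}$$

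Take $f=u_1$. Then $G_k(\Theta f)\lesssim\tau_{k,N}/\tau_N$. For $w$ in the first or last layer, one face average of $f^w$ is exactly $0$ or $1$, respectively. By (15), resetting $\Theta f$ to these values preserves the bound on $G_k$. Hence $1/\tau_k\lesssim\tau_{k,N}/\tau_N$, and (1) is proved.

*Step 4: Stopping the path at random.* For $1\le k\le N$ and $w\in I^k$, let $r_w$ be the probability that $\pi$ visits $w$. We claim that

$$\sum_{w\in I^k}r_w^2/c_w\lesssim\tau_k.\tag{17}$$

For $k=N$ this follows from $r_w\le\sum_{e\ni w}J_e$. For $k<N$ put $\phi_w=(1-L^k\operatorname{dist}(U,Q_w))_+$. This function equals $1$ on $w$. It vanishes outside the cells touching $w$, and at one of the two ends of $\pi$. By (12),

$$r_w^2\le\Big(\sum_eJ_e|\nabla_e\phi_w|\Big)^2\lesssim\frac{c_w}{\tau_{k,N}}{\sum_e}'J_e^2/c_e,$$

where the last sum runs over the edges inside cells touching $w$. Summing over $w$ and using (1) proves (17).

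Choose one of the $L^N$ layers uniformly, independently of $\pi$. Let $\nu$ be the law of the first cell of $\pi$ in that layer. Then $\nu(w)\le L^{-k}r_w$ for $w\in I^k$. The factor $L^{-k}$ will make the sum over levels converge.

Let $\Lambda_N\ge1$ be the smallest number such that $\|f-M_0f\|^2\le\Lambda_N\mathcal G_j(f)$ for all $j\le N$, all $f:I^j\to\mathbb R$ and all weight sequences with entries at least $c_*$. It is finite because $I^j$ is connected. Applying this inequality in each cell gives $\|f-M_kf\|^2\lesssim\Lambda_N\mathcal G_N(f)/\tau_k$. With (17) and $\tau_k\asymp\tau_{k-1}$ we obtain

$$\begin{aligned}|\nu(f-M_lf)|&\le\sum_{k=l+1}^N\Big(\sum_{w\in I^k}\frac{\nu(w)^2}{c_w}\Big)^{1/2}\|M_kf-M_{k-1}f\|\\&\lesssim L^{-l}\big(\Lambda_N\mathcal G_N(f)\big)^{1/2}.\end{aligned}\tag{18}$$

*Step 5: Bootstrap.* By (13) and (15), $|\theta f-\nu f|\lesssim\mathcal G_N(f)^{1/2}$. Together with (18) for $l=0$, this yields

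$$\|f-\theta f\|^2\lesssim\Lambda_N\,\mathcal G_N(f).\tag{19}$$

Apply (19) in each cell of level $k<N$. By (1) this gives

$$\|f-\Theta f\|^2\lesssim L^{-2k}\Lambda_N\,\mathcal G_N(f).$$

By (16) and (1), the variance of $\Theta f$ is $\lesssim\Lambda_k\mathcal G_N(f)$. The same holds at all levels between $k$ and $N$ and for all weight sequences. Therefore

$$\Lambda_N\le C\Lambda_k+CL^{-2k}\Lambda_N .$$

Fix $k$ with $CL^{-2k}\le1/2$. Then $\Lambda_N\le2C\Lambda_k$ for all $N$. For $k<N$, inequality (2) now follows from (19), applied to $f^w$ and $f^{w'}$, and from (16). For $k=N$ it is immediate. □

### Proof of Lemma 2

For 1, let $\mathcal Ia$ be an $L^2$-limit point of $\Phi_a\circ U$ as $N\to\infty$. It exists and has the stated properties by (12), (1) and (4).

For 2, first let $g:I^N\to\mathbb R$ and put $Y=\tau_N\sum_ec_e\bar g_e^{\,2}|\nabla_eu_1|^2$. The increments of $u_1$ along $\pi$ sum to one. Therefore

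$$\begin{aligned}Y=\mathbb E\sum_{e\in\pi}\bar g_e^{\,2}|\nabla_eu_1|&\le\mathbb E\max_\pi g^2\le\nu(g^2)+2\sum_eJ_e\bar g_e|\nabla_eg|\\&\le\nu(g^2)+2\,Y^{1/2}\mathcal G_N(g)^{1/2}.\end{aligned}$$

Hence $Y\le4\mathcal G_N(g)+2\|g\|_\infty\nu(|g|)$. By (18),

$$\nu(|g|)\lesssim L^{-l}\mathcal G_N(g)^{1/2}+c_*^{-l}\|g\|\qquad\text{for every }l\ge0 .$$

Now take $\chi=\Phi\circ U$. Its differences vanish except on edges inside a single cube $Q_w\subset B$ of level $k$, where $|\nabla_e\chi|^2\le\sum_i|\nabla_eu_i|^2$. Apply the bound on $Y$ to each $g^w$ in each direction, multiply by $\tau_kc_w$ and sum.

For 3, use 2 with $k=1$ and $\Phi(x)=\min\{1,(Lx_1-1)_+\}$. Let $\chi$ be a limit point of the resulting functions $\chi_N$, and apply (4) to $\chi_NM_Ng$. □

### Proof of Lemma 3

It suffices to treat one hyperplane $H=\{x_1=t\}$ of $Z_k$. For each edge $e$ of $I^N$, place the mass $\tau_Nc_e|\nabla_eM_Nf|^2$ at the center of the face shared by its two cubes. Let $\zeta$ be a weak limit point of these measures. By (2),

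$$\tau_lV(f;B)\lesssim\zeta(B)\tag{20}$$

whenever $B$ is a union of two equal or adjacent cubes of level $l$. The left side dominates, up to a constant, the contribution of the corresponding edge to $\mathcal G_l(M_lf)$. For $l\ge k$ we split the edges of level $l$ within distance $r$ of $H$ into three classes.

*Edges whose cubes do not meet $H$.* By (20) these contribute $\lesssim\zeta\{0<\operatorname{dist}(\cdot,H)\le r\}$, which tends to zero with $r$.

*Edges on one side of $H$ that meet $H$.* Let $B$ be the union of the cubes of such an edge, or a single cube of level $l$ meeting $H$. Fix $j\ge1$. For every cell $v$ of level $l+j$ in $B$, choose a corner child $\hat v$ on the side facing away from $H$.

For adjacent $v,v'$, the children $\hat v,\hat v'$ are joined through children of $v$ and $v'$ that do not meet $H$. Indeed, if $v$ and $v'$ are equally far from $H$, follow the one-dimensional edges of their far faces. Otherwise no child of the farther cell meets $H$.

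Apply (20) on each $Q_v$ to compare $f$ with its mean on $\hat v$. Apply it along the connecting paths to compare these means with each other. Since $\tau_l/\tau_{l+j}\lesssim L^{-2j}$, we obtain

$$\tau_lV(f;B)\lesssim L^{-2j}\zeta(B)+C_j\,\zeta(B\setminus H).$$

Let $\epsilon_l^2$ be the sum of the left sides over all these sets $B$. Letting first $l\to\infty$ and then $j\to\infty$ shows that $\epsilon_l\to0$.

*Edges crossing $H$.* Put

$$s_l^2=\tau_l\sum c_w|M_lf(w)-M_lf(w')|^2,$$

where the sum is over these edges and $w$ lies to the left of $H$. The sequence $s_l$ is bounded.

The cells of level $l+j$ in $w$ that meet $H$ have total weight $bc_w$, where $\tau_{l+j}b\gtrsim2^j\tau_l$ by (1). Each of them forms a crossing edge with its mirror image in $w'$. Replacing the means over these cells by the means over $w$ and $w'$ changes $s_{l+j}$ by at most $C_j\epsilon_l$. Hence

$$s_{l+j}\ge c\,2^{j/2}s_l-C_j\epsilon_l$$

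with $c>0$ independent of $j$. Choose $j$ such that $c2^{j/2}\ge2$. Then $\limsup s_l\ge2\limsup s_l$, so $s_l\to0$. □

### Proof of Theorem 2

Let $(\mathcal E_k)$ be a tower with constant $A$. Put $\kappa_l=\inf_{\mathcal U}\mathcal E_l$, where $\mathcal U$ belongs to the $l$-th shift. Every $u\in\mathcal U$ has $[u]\ge1$, and by Lemma 2.3 some $u\in\mathcal U$ has $[u]\lesssim1$. So $A^{-1}\le\kappa_l/\tau_l\lesssim A$. Let $s=\liminf\kappa_l/\tau_l$. We will show that

$$\mathcal E_k\asymp s\,\tau_k[\cdot]^2\quad\text{with constants independent of }A.\tag{21}$$

By (1) and shifting, it suffices to treat $k=0$. Constants depending on $A$ will be used only to prove convergence of approximations.

*Step 1: Cutting along a mirror.* Let $g\in\mathcal F$ be odd under the exchange of $x_1$ and $x_2$. Put $g^+=g\mathbb 1\{x_1>x_2\}$ and $g^-=g-g^+$. Let $a_l$ equal $M_lg$ on the cubes contained in $\{x_1>x_2\}$, and $0$ on all others.

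A cell within a bounded number of cell widths of the mirror is joined to its mirror image by a path of bounded length, and $M_lg$ has opposite values on the two. Hence $\mathcal G_l(a_l)\lesssim[g]^2$. It follows that $g^+\in\mathcal F$ and that $\mathcal Ia_l\to g^+$ weakly. Each $\mathcal Ia_l$ vanishes near $\{x_1\le x_2\}$ and satisfies $\|\mathcal Ia_l\|_\infty\le\|g\|_\infty$.

Iterating (6) down to small enough cells shows that $\mathcal E_0(\mathcal Ia_l,g^-)=0$. Thus $\mathcal E_0(g^+,g^-)=0$, and

$$\mathcal E_0(g^+)\le\mathcal E_0(g).\tag{22}$$

The same holds for every $\mathcal E_l$ and every pair of coordinates.

*Step 2: Upper bound in (21).* Fix $l\ge1$ and choose $u_1\in\mathcal U$ with $\mathcal E_l(u_1)\le2\kappa_l$. By averaging we may assume that $u_1$ is invariant under the symmetries fixing $x_1$ and is turned into $1-u_1$ by the reflection in $x_1$. Its mean is then $1/2$, so $\|u_1\|\le C_A$. Let $u_i$ be the corresponding function in direction $i$.

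For nonempty $S\subset\{1,\dots,d\}$ put $u_S(x)=u_i(x)$, where $i\in S$ is the index for which $x_i$ is smallest. Put $u_\emptyset=1$. For distinct $i,j\in S$,

$$u_S=u_{S\setminus j}+(u_{S\setminus i}-u_{S\setminus j})\,\mathbb 1\{x_i>x_j\}.$$

The bracket is odd under the exchange of $x_i$ and $x_j$. By (22) and induction, $u_S\in\mathcal F$ and $\mathcal E_l(u_S)\lesssim\kappa_l$.

At the faces, $u_S$ behaves like the monomial $\prod_{i\in S}x_i$. If $i\in S$, it vanishes near $\{x_i=0\}$ and equals $u_{S\setminus i}$ near $\{x_i=1\}$. If $i\notin S$, it is invariant under the reflection in $x_i$.

Now let $f\in\mathcal F$ and $a=M_lf$. Write $\Phi_a\circ F_w=\sum_S\alpha_{w,S}\prod_{i\in S}x_i$, and define $f_l$ by

$$f_l^w=\sum_S\alpha_{w,S}\,u_S,\qquad w\in I^l .$$

Since $\Phi_a$ is continuous, $f_l$ is mirror symmetric near each face shared by two cubes of level $l$. For large $N$ the edges across these faces therefore contribute nothing to $\mathcal G_N(M_Nf_l)$. Hence $f_l\in\mathcal F$.

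For $S\ne\emptyset$ we have $|\alpha_{w,S}|\lesssim\ell_w(a)$. So (6) gives

$$\mathcal E_0(f_l)\lesssim\kappa_l\,G_l(a)\le\frac{\kappa_l}{\tau_l}[f]^2 .$$

Also $\|f_l-a\|^2\le C_AG_l(a)\to0$. Thus $f_l\to f$ weakly in $\mathcal F$, and $\mathcal E_0(f)\lesssim s[f]^2$.

*Step 3: Lower bound in (21).* Fix $l$ and write $\Sigma_t=\{x_1=t\}$. Let $u$ minimize $\mathcal E_l$ over the closure of $\mathcal U$ in the Hilbert space $\mathcal F/\mathbb R$. Then $\mathcal E_l(u)=\kappa_l$, and $u$ is $\mathcal E_l$-orthogonal to all functions that vanish near both $\Sigma_0$ and $\Sigma_1$. With $\chi$ from Lemma 2.3, define for bounded $g\in\mathcal F$

$$\theta_{\Sigma_1}g=\mathcal E_l(u,\chi g)/\kappa_l .$$

The value does not change if $\chi g$ is replaced by any function in $\mathcal F$ that equals $g$ near $\Sigma_1$ and vanishes near $\Sigma_0$. So this functional is invariant under the symmetries fixing $x_1$, and by symmetry it defines $\theta_\Sigma$ for every face. It has three properties:

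- (a) $\theta_\Sigma1=1$.
- (b) $\theta_{\Sigma_1}g-\theta_{\Sigma_0}g=\mathcal E_l(u,g)/\kappa_l$.
- (c) If functions $g_j$ vanish near $\Sigma$, are bounded in $\mathcal F$ and in the supremum norm, and converge to $g$ in $L^2$, then $\theta_\Sigma g=0$.

Property (b) holds because the reflection in $x_1$ changes the sign of $u$ in $\mathcal F/\mathbb R$. For (c) take $\Sigma=\Sigma_1$. Each $\chi g_j$ is orthogonal to $u$, and $\chi g_j\to\chi g$ weakly by Lemma 2.3.

Let $g$ be bounded and odd under the exchange of $x_1$ and $x_2$. Step 1 and (c) give $\theta_{\Sigma_1}g^-=\theta_{\Sigma_0}g^+=0$. By (b), $\theta_{\Sigma_1}g=\mathcal E_l(u,g^+)/\kappa_l$. Apply this to $g=f-f^*$ and use (22). For opposite faces use (b) directly. For all faces and all bounded $f$ we obtain

$$|\theta_\Sigma f-\theta_{\Sigma'}f|^2\le4\,\mathcal E_l(f)/\kappa_l.\tag{23}$$

Now let $f$ be a bounded function in the space $\mathcal F$ of the unshifted sequence. Let $w,w'\in I^l$ be adjacent, say with $w'$ to the right of $w$. We claim that

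$$\theta_{\Sigma_1}f^w=\theta_{\Sigma_0}f^{w'}.\tag{24}$$

Let $g$ be $f^w$ minus the reflection of $f^{w'}$ in $x_1$. The values of $M_jg$ on the last layer are the differences of $M_{l+j}f$ across the common face. Let $a_j$ be $M_jg$ with these values set to zero. Since $[f]<\infty$, the energies $\mathcal G_j(a_j)$ are bounded in $j$. Applying (c) to $g_j=\mathcal Ia_j$ proves (24).

Let $\Theta_lf(w)$ be the mean of $\theta_\Sigma f^w$ over all faces. By (23), (24) and (6),

$$\mathcal G_l(\Theta_lf)\lesssim\frac{\tau_l}{\kappa_l}\,\mathcal E_0(f).$$

Property (a) and Lemma 2.3, applied to $f^w-M_lf(w)$, give

$$|\Theta_lf(w)-M_lf(w)|^2\le C_A\big([f^w]^2+\|f\|_\infty[f^w]\big).$$

By (5) it follows that $\Theta_lf\to f$ in $L^2(\mu)$. Hence (4) yields $s[f]^2\lesssim\mathcal E_0(f)$. By density this holds for all $f\in\mathcal F$, and (21) is proved.

*Step 4: Subtraction.* Let $(\mathcal E'_k)$ be a second tower. Let $t^*>0$ be the largest number such that $\mathcal E'_k\ge t^*\mathcal E_k$ for all $k$. For $0<t<t^*$ the sequence $(\mathcal E'_k-t\mathcal E_k)$ is again a tower. Let $s_t$ be its number in (21).

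The lower bound in (21) gives $\mathcal E'_k-t\mathcal E_k\gtrsim(s_t/A)\,\mathcal E_k$ for all $k$. By the maximality of $t^*$, we get $s_t\lesssim A(t^*-t)$. The upper bound in (21) then gives

$$0\le\mathcal E'_k-t\mathcal E_k\lesssim A(t^*-t)\,\tau_k[\cdot]^2 .$$

Letting $t\to t^*$ shows that $\mathcal E'_k=t^*\mathcal E_k$ for all $k$. □
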